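# Machine learning and codes for uncountable sets

Claude

*Autonomous unpublished manuscript*

*Hart showed that no Borel function learns the finite subsets of the unit interval, while the same problem is easy for a countable set. But an algorithm never handles points, only codes for points. Could a better coding make an uncountable set learnable?*

*This note answers the question for codings in which equality is an analytic relation. Hart's theorem extends to all of these if and only if $\omega_1^{L[a]}$ is countable for every real $a$. For the countable ordinals, coded by well-orders, it extends in ZFC, and it fails as soon as the learner may also test membership in analytic sets.*

## Introduction

Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [2] proved that the finite subsets of a set $X$ are EMX-learnable exactly when $|X|<\aleph_\omega$. Hart [5] traced this back to Kuratowski's decompositions [8], and objected that the learners are made with the Axiom of Choice and are nothing like algorithms. He showed that there is no Borel learner for the unit interval. He ended by remarking that the interval is only one way of coding the objects to be learned.

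In this note I take up that last remark. The learner will receive *names* of points, and one point may have many names. This is how one would present a countable ordinal, or the isomorphism type of a countable graph.

The known impossibility proofs, in [5] and in Lemma 1 of Andretta and Notaro [1], use category or measure, and need a perfect set of distinct points. The known definable positive results, of Törnquist and Weiss [14] and of [1], give non-measurable decompositions under assumptions about constructibility. Neither covers a coded set that is uncountable but has no perfect set of distinct points. For such sets category and measure cannot be enough, because measurable learners exist.

The first part of the note proves a lower bound that does cover these sets. It needs only that the *number* of points in the learner's output has a Borel bound. The second part gives examples which show that neither its set-theoretic hypothesis nor the word "Borel" can be dropped.

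The closest earlier work in set theory is that of Stern [13] and Sami [12] on families of $\aleph_1$ Borel sets of bounded rank, where the cardinals of $L[a]$ also appear. From Stern I take the idea that Borel sets of a given rank can tell only boundedly many forcing names apart. Here it is used in several variables, with no assumption that the equivalence classes are Borel.

The reader needs basic forcing and Shoenfield's absoluteness theorem, see [6]. We work in ZFC until the last section.

## 1. Learning from names

### 1.1 Codings

Let $\mathcal C$ be the Cantor set $2^\omega$. A *coding* of a set $X$ is a surjection $\pi:A\to X$, where $A\subseteq\mathcal C$. The members of $A$ are the *names*.

The coding is *simple* if $A$ is $\mathbf\Sigma^1_2$ and there is an analytic equivalence relation $E$ on $\mathcal C$ such that, for names $x$ and $y$, we have $\pi(x)=\pi(y)$ if and only if $x\mathrel Ey$. If in addition $A$ is Borel we call $X$, with its coding, an *analytic quotient*. It is *thin* if $\pi$ is not injective on any non-empty perfect subset of $A$.

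We fix definitions of $A$ and $E$, so that they can be read in other models. A simple coding is *persistently uncountable* if $A$ meets uncountably many $E$-classes in every set-generic extension. Here are three examples.

- The identity coding of $\mathcal C$. Up to Borel isomorphism this is Hart's case.
- *The countable ordinals.* Read $x\in\mathcal C$ as a binary relation on $\omega$. If it is a reflexive well-order of its field let $\pi(x)$ be its order type, and otherwise let $\pi(x)=\infty$. Two names are equivalent if they are isomorphic or if neither is a well-order. Thus $\omega_1\cup\{\infty\}$ is an analytic quotient.
- *The isomorphism types of the models on $\omega$ of a sentence of $L_{\omega_1\omega}$*, provided there are uncountably many. To have countably many is to have a countable list of structures, with their Scott sentences, such that every model satisfies one of those sentences. This is a $\mathbf\Sigma^1_2$ statement, so forcing cannot make it true.

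### 1.2 Learners

Let $\operatorname{fin}X$ be the family of finite subsets of $X$. For a finitely supported distribution $P$ on $A$ and for $Y\subseteq X$ we abbreviate $P(\pi^{-1}[Y])$ to $P(Y)$. A function $G:\bigcup_dA^d\to\operatorname{fin}X$ is an *$(\varepsilon,\delta)$-learner* if there is a $d$ such that
$$\Pr_{S\sim P^d}\bigl[P(G(S))\le1-\varepsilon\bigr]\le\delta$$
for all such $P$. It is a *learner* if this holds for all positive $\varepsilon$ and $\delta$. For injective $\pi$ these are the notions of [2] and [5].

We call $G$ *Borel* if there is a Borel map $g:\mathcal C^{<\omega}\to\mathcal C^{<\omega}$ that sends each sample $S$ to a list of names for the points of $G(S)$. Other kinds of measurability are defined in the same way.

The lower bound applies to a wider class. We call $G$ *weakly Borel* if at least one of the following holds.

(a) There is a Borel map $b:\mathcal C^{<\omega}\to\omega$ with $|G(S)|\le b(S)$ for all samples $S$.

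(b) There is a Borel set $R$ such that, for samples $S$ and names $y$, we have $\pi(y)\in G(S)$ if and only if $\langle S,y\rangle\in R$.

A Borel $G$ satisfies (a): take the length of the list. Note that (a) puts no restriction on *which* points are returned.

### 1.3 The results

**Theorem 1.1.** *Let $\pi$ be a simple coding of an uncountable set. Assume that it is persistently uncountable, or that $\omega_1^{L[a]}<\omega_1$ for every real $a$. Let $G$ be weakly Borel. Then for all $d\ge1$ and $m\ge2$ there is a uniform distribution $P$ on $m$ names such that*
$$P(G(S))\le d/m$$
*for every sample $S$ of length $d$ from its support. Hence $G$ is not an $(\varepsilon,\delta)$-learner for any $\varepsilon,\delta<1$.*

The second of these assumptions is exactly what is needed for the general statement.

**Theorem 1.2.** *The following are equivalent:*

1. *$\omega_1^{L[a]}<\omega_1$ for every real $a$;*
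2. *no simple coding of an uncountable set has a weakly Borel learner;*
3. *no uncountable analytic quotient has a Borel learner.*

Statement 1 fails in $L$ and is equiconsistent with an inaccessible cardinal [7]. So the restriction to Borel learners removes the undecidability for the interval, but not for analytic quotients.

Let $\sigma(\mathbf\Sigma^1_1)$ denote the $\sigma$-algebra generated by the analytic sets. Its members are universally measurable and have the Baire property.

**Theorem 1.3.** *The countable ordinals, coded as above, have an explicit $\sigma(\mathbf\Sigma^1_1)$-measurable learner whose expected error on samples of length $d$ is at most $2/(d+1)$. They have no weakly Borel learner.*

We can also say exactly how far measure-theoretic arguments reach.

**Theorem 1.4.** *An analytic quotient has a universally measurable learner if and only if it is thin. If it is countable it has a Borel learner.*

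Vaught's conjecture for $L_{\omega_1\omega}$ says that a sentence with uncountably many countable models has perfectly many. Theorems 1.1 and 1.4 turn it into a statement about learning.

**Corollary 1.5.** *A sentence of $L_{\omega_1\omega}$ is a counterexample to Vaught's conjecture if and only if the isomorphism types of its models on $\omega$ have a universally measurable learner but no Borel learner.*

## 2. A translation into boxes

We first remove the probability from the problem.

**Definition 2.1.** A *box* is a product $B_0\times\dots\times B_{m-1}$ of pairwise disjoint sets of names such that $\pi$ is injective on their union. A coding has the *box property* if, for every $m$, every Borel map $c:\mathcal C^m\to\omega$ is constant on a box with infinite sides.

This rules out Borel decompositions of Kuratowski's kind. Suppose $A^m$ is covered by Borel sets $D_0,\dots,D_{m-1}$. Then some $D_i$ contains a box with infinite sides, so some line in the $i$th direction meets $D_i$ in names for infinitely many points.

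It rules out learners as well.

**Proposition 2.2.** *If a coding has the box property then the conclusion of Theorem 1.1 holds for it.*

*Proof.* For $x\in A^m$ and $i<m$ put
$$H_i(x)=\bigcup\bigl\{G(S):S\in\{x_j:j\ne i\}^d\bigr\}.$$
This set is finite and does not depend on the coordinate $x_i$.

It suffices to find names $x_0,\dots,x_{m-1}$ for distinct points with $\pi(x_i)\notin H_i(x)$ for all $i$. For then a sample $S$ from these names satisfies $\pi(x_i)\in G(S)$ only if $x_i$ occurs in $S$, and the uniform distribution on them is as required.

In case (a) let $c(x)=\sum_{u\in m^d}b(x_{u(0)},\dots,x_{u(d-1)})$. Take a box on which $c$ has a constant value $n$ and whose sides have a finite size $N>mn$. On this box $|H_i(x)|\le n$. For a uniformly random $x$ in the box, conditioning on the other coordinates shows that $\pi(x_i)\in H_i(x)$ has probability at most $n/N$. Since $mn/N<1$, some $x$ avoids all $m$ of these events.

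In case (b) the map $x\mapsto\{i:\pi(x_i)\in H_i(x)\}$ is the restriction of a Borel map with finitely many values. It has a constant value $I$ on a box with infinite sides. If $i\in I$ then, by varying $x_i$ alone, we find infinitely many points in one set $H_i(x)$. Hence $I=\varnothing$. ∎

## 3. Finding boxes

**Theorem 3.1.** *Every persistently uncountable simple coding has the box property.*

The plan is as follows. Forcing keeps producing new points, by a proper class of different methods. A given Borel map can distinguish only a set of such methods. So there are infinitely many that give different points and that the map confuses.

By Shoenfield's theorem $E$ remains an equivalence relation in generic extensions, and the formulas $x\in A$ and $x\mathrel Ey$ are absolute between these. To avoid a clash of words we say *term* for a name in the sense of forcing.

### 3.1 What a Borel set can see

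A *source* is a triple $\langle\mathbb P,p,\tau\rangle$, where $\mathbb P$ is a partial order, $p\in\mathbb P$, and $\tau$ is a $\mathbb P$-term for a member of $\mathcal C$. Its *$\xi$-type* is defined by recursion on the ordinal $\xi$:
$$\operatorname{tp}_\xi(\mathbb P,p,\tau)=\Bigl\langle\{s\in2^{<\omega}:p\Vdash s\subseteq\tau\},\ \bigl\{\langle\zeta,\operatorname{tp}_\zeta(\mathbb P,q,\tau)\rangle:\zeta<\xi,\ q\le p\bigr\}\Bigr\rangle.$$
The $\xi$-types of all sources form a set $T_\xi$, because by induction
$$T_\xi\subseteq\mathcal P(2^{<\omega})\times\mathcal P\Bigl(\xi\times\bigcup_{\zeta<\xi}T_\zeta\Bigr).$$

We code the Borel subsets of $\mathcal C^m$ as follows. The sets $\{x:s\subseteq x_i\}$ have codes of rank $0$. A sequence of codes for sets $D_n$ is a code for $\mathcal C^m\setminus\bigcup_nD_n$; its rank is the least ordinal above the ranks of its entries. Every Borel set has a code, which we use to interpret it in generic extensions.

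**Lemma 3.2.** *Let $D\subseteq\mathcal C^m$ be given by a code of rank at most $\xi$. Assume that for each $i<m$ the sources $\langle\mathbb P_i,p_i,\tau_i\rangle$ and $\langle\mathbb P'_i,p'_i,\tau'_i\rangle$ have the same $\xi$-type. Then, in the respective products,*
$$\langle p_i\rangle_{i<m}\Vdash\langle\tau_i\rangle_{i<m}\in D\quad\text{if and only if}\quad\langle p'_i\rangle_{i<m}\Vdash\langle\tau'_i\rangle_{i<m}\in D.$$

*Proof.* We use induction on $\xi$. For a code of rank $0$ the first coordinates of the types give the answer.

Let $D=\mathcal C^m\setminus\bigcup_nD_n$ and suppose the left-hand side fails. There are $n$ and conditions $q_i\le p_i$ that together force $\langle\tau_i\rangle_{i<m}\in D_n$. The code of $D_n$ has some rank $\zeta<\xi$. The second coordinates of the types provide $q_i'\le p_i'$ with
$$\operatorname{tp}_\zeta(\mathbb P_i',q_i',\tau_i')=\operatorname{tp}_\zeta(\mathbb P_i,q_i,\tau_i).$$
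By the inductive assumption these force $\langle\tau_i'\rangle_{i<m}\in D_n$, so the right-hand side fails too. The converse is symmetric. ∎

### 3.2 A supply of new points

Let $\mu$ be an infinite cardinal. Call a source $\langle\mathbb P,p,\tau\rangle$ *$\mu$-fresh* if $p\Vdash\tau\in A$ and, for every source $\langle\mathbb Q,q,\rho\rangle$ with $|\mathbb Q|\le\mu$, the condition $\langle q,p\rangle$ of $\mathbb Q\times\mathbb P$ forces that $\rho$ and $\tau$ are not $E$-equivalent.

The use of transitivity in the next proof is familiar from the theory of pinned equivalence relations, see [9].

**Lemma 3.3.** *If a simple coding is persistently uncountable then there is a $\mu$-fresh source for every $\mu$.*

*Proof.* We need only consider partial orders $\mathbb Q$ whose underlying set is a subset of $\mu$. There are at most $2^\mu$ of these, and each has at most $2^\mu$ dense sets and at most $2^\mu$ nice terms for reals.

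Let $\mathbb P$ collapse $2^\mu$ to $\omega$, and let $K$ be generic for it. In $V[K]$ choose, for each such $\mathbb Q\in V$ and each $q\in\mathbb Q$, a $V$-generic filter $h_{\mathbb Q,q}$ that contains $q$. The reals of all the models $V[h_{\mathbb Q,q}]$ together form a countable set in $V[K]$. By persistence some member of $A$ is equivalent to none of them. Fix terms for these filters and a term $\tau$ for such a member.

We claim that $\langle\mathbb P,\mathbf 1,\tau\rangle$ is $\mu$-fresh. If not then, for some $\mathbb Q$ and $\rho$, a condition $\langle q,p\rangle$ forces $\rho\mathrel E\tau$. Take a generic filter $h\times K$ that contains $\langle q,p\rangle$, and write $h'$ for the filter $h_{\mathbb Q,q}$ of $V[K]$. Then take $K'\subseteq\mathbb P$ generic over $V[h][K]$ with $p\in K'$.

Each of $h\times K$, $h\times K'$ and $h'\times K'$ is $V$-generic and contains $\langle q,p\rangle$. Therefore
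$$\tau[K]\mathrel E\rho[h]\mathrel E\tau[K']\mathrel E\rho[h'].$$
So $\tau[K]\mathrel E\rho[h']$, and by absoluteness this holds in $V[K]$. That contradicts the choice of $\tau$. ∎

### 3.3 The lower bound

*Proof of Theorem 3.1.* Let $c:\mathcal C^m\to\omega$ be Borel. Fix codes for the sets $c^{-1}(n)$ and a bound $\xi$ on their ranks. By absoluteness these sets partition $\mathcal C^m$ in every extension.

The $(\xi+1)$-types of the $\mu$-fresh sources form a non-empty subset of $T_{\xi+1}$, which can only shrink as $\mu$ grows. As $T_{\xi+1}$ is a set, one type $t$ belongs to all of these subsets. Recursively choose sources $\langle\mathbb P_k,p_k,\tau_k\rangle$ of type $t$, for $k\in\omega$, such that the $k$th is $\mu$-fresh for some $\mu$ with $|\mathbb P_j|\le\mu$ for all $j<k$.

Take $n$ and conditions $q_i\le p_i$, for $i<m$, with
$$\langle q_0,\dots,q_{m-1}\rangle\Vdash c(\tau_0,\dots,\tau_{m-1})=n.$$
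Let $k\ge m$, and let $i<m$ be congruent to $k$ modulo $m$. The $k$th and the $i$th source have the same $(\xi+1)$-type, so there is $q_k\le p_k$ with
$$\operatorname{tp}_\xi(\mathbb P_k,q_k,\tau_k)=\operatorname{tp}_\xi(\mathbb P_i,q_i,\tau_i).$$

Now force with the finite-support product of the orders $\{q\in\mathbb P_k:q\le q_k\}$, and let $x_k$ be the value of $\tau_k$. By freshness the $x_k$ belong to $A$ and are pairwise inequivalent. Put $B_i=\{x_k:k\equiv i\bmod m\}$. Lemma 3.2 shows that $c$ has value $n$ at every point of $B_0\times\dots\times B_{m-1}$.

The existence of a sequence $\langle x_k\rangle_k$ with these properties is a $\mathbf\Sigma^1_2$ statement with parameters in $V$. By Shoenfield's theorem there is such a sequence in $V$. ∎

*Proof of Theorem 1.1.* By Proposition 2.2 we must establish the box property. Theorem 3.1 does this in the persistent case.

So assume that $\omega_1^{L[a]}<\omega_1$ for all $a$. As is well known, $\kappa=\omega_1$ is then inaccessible in every $L[a]$. Let $c$ be a Borel map and let $a$ code the definitions of $A$, $E$ and $c$. Then $M=L_\kappa[a]$ is a model of ZFC.

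A partial order in $M$ has only countably many subsets in $M$. So there are $M$-generic filters $h$ in $V$ through each of its conditions. Every such $M[h]$ contains all countable ordinals, and is therefore correct about $\mathbf\Pi^1_2$ statements.

Suppose that in some $M[h]$ the set $A$ met only countably many classes. Then $M[h]$ would contain a sequence $\langle y_n\rangle_n$ for which
$$\forall x\,\bigl(x\in A\to\exists n\ x\mathrel Ey_n\bigr)$$
holds there. This statement is $\mathbf\Pi^1_2$, so it would hold in $V$ and $X$ would be countable.

Thus $M$ satisfies that the coding is persistently uncountable. Theorem 3.1, applied in $M$, gives a box with infinite sides on which $c$ is constant. By absoluteness it is such a box in $V$. ∎

The proof of Theorem 3.1 uses simplicity only for absoluteness. So if all projective formulas are absolute between set-generic extensions $V[h]\subseteq V[h][K]$, the same proof gives the conclusion of Theorem 1.1 for every coding of an uncountable set in which $A$ and $E$ are projective.

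## 4. Three learners

The usual $3\to2$ compression scheme on $\omega_1$ needs an enumeration of each initial segment, and this is where the Axiom of Choice comes in. A name can carry such an enumeration with it. The next lemma isolates what is needed; its last step is the leave-one-out argument from the preprint version of [2].

**Lemma 4.1.** *Let $f_n:A\to A$, for $n\in\omega$, and $\nu:A^2\to\omega$ be such that every non-empty finite set $F$ of names has a member $x$ with*
$$\pi\bigl(f_{\nu(x,y)}(x)\bigr)=\pi(y)\quad\text{for all }y\in F.$$
*Put $\eta(x,y)=\{\pi(f_n(x)):n\le\nu(x,y)\}$, and let $G(S)$ be the union of the sets $\eta(x,y)$ with $x$ and $y$ in $S$. Then $G$ is a learner, and the expected value of $1-P(G(S))$ for $S\sim P^d$ is at most $2/(d+1)$.*

*Proof.* Given $F$, take $x$ as in the assumption and $y\in F$ with $\nu(x,y)$ maximal. Then $\pi[F]\subseteq\eta(x,y)$.

It follows that in a sequence of $d+1$ names there are at most two positions whose point is missed by $G$ applied to the other $d$ entries. If the entries are drawn independently from $P$, each position is missed with the same probability. That probability is the expected error, so this is at most $2/(d+1)$. Markov's inequality now shows that $G$ is a learner. ∎

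### 4.1 The countable ordinals

*Proof of Theorem 1.3.* Let $f_0$ be constant, with value a relation that is not a well-order. Let $f_1$ be the identity. Let $f_{n+2}(x)$ be the restriction of the relation $x$ to $\{i\ne n:\langle i,n\rangle\in x\}$. These maps are continuous.

Let $\nu(x,y)$ be the least $n$ with $f_n(x)\mathrel Ey$, or $0$ if there is none. This map is $\sigma(\mathbf\Sigma^1_1)$-measurable.

If a finite set $F$ contains well-orders, let $x$ be a longest one. Every well-order in $F$ is isomorphic to $x$ or to a proper initial segment of it, and $f_0$ takes care of the other members. If $F$ contains no well-orders then any member will do. So Lemma 4.1 applies, and the list of the $f_n(x)$ with $n\le\nu(x,y)$ depends $\sigma(\mathbf\Sigma^1_1)$-measurably on $x$ and $y$.

The second assertion is an instance of Theorem 1.1. ∎

This learner makes no choices. It locates one well-order inside another and writes down finitely many initial segments.

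### 4.2 A Borel learner for an uncountable quotient

*Proof of Theorem 1.2.* Theorem 1.1 shows that 1 implies 2, and clearly 2 implies 3. So assume that $\omega_1^{L[a]}=\omega_1$ for some $a\subseteq\omega$; we refute 3. We use the theories of the levels of $L[a]$. These form a coanalytic chain in the Turing degrees, a familiar kind of object, compare [4].

For limit $\alpha>\omega$ let $M_\alpha=\langle L_\alpha[a],\in,a\rangle$. By the condensation lemma and its proof [6], one sentence $\theta$ singles out the $M_\alpha$ among the transitive structures with predicate $a$, and one formula well-orders each of them. Let $Z\subseteq\mathcal C$ be the set of the theories of the $M_\alpha$, with sentences identified with their Gödel numbers.

*The set $Z$ is coanalytic.* A theory $T$ belongs to $Z$ if and only if the following hold.

- It is complete and consistent.
- It contains $\theta$, Extensionality, and the scheme saying that the formula above defines a linear order in which non-empty definable classes have least elements.
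- It says that the predicate is a subset of $\omega$, and agrees with $a$ on every numeral.
- Its model of definable elements is well-founded.

The first three conditions are Borel and the last is coanalytic. For $T\in Z$ the model of definable elements collapses to a level $M_{\alpha(T)}$ with $\alpha(T)$ countable. This level has theory $T$ and all its elements are definable.

*The set $Z$ is uncountable.* Otherwise the ordinals $\alpha(T)$ are bounded below $\omega_1=\omega_1^{L[a]}$. Then $Z$ is an element of $M_{\omega_1}$, where it is countable and definable as the set of theories of the limit levels above $\omega$. Its least enumeration is definable as well, and hence so is each of its members. One of these is the theory of $M_{\omega_1}$ itself, which contradicts Tarski's theorem on the undefinability of truth.

*The quotient and its learner.* Let $A=\mathcal C$, and declare $x\mathrel Ey$ if $x=y$ or if neither belongs to $Z$. This defines an uncountable analytic quotient.

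Let $f_0$ be constant with a value outside $Z$ and let $f_1$ be the identity. Let $f_2,f_3,\dots$ enumerate the continuous maps
$$x\mapsto\{k:\text{the sentence }\varphi(\underline k)\text{ belongs to }x\},$$
where $\varphi$ runs through the formulas with one free variable. Let $\nu(x,y)$ be the least $n$ with $f_n(x)=y$, or $0$ if there is none. This time we test for equality, so $\nu$ is Borel.

If $y\notin Z$ then $f_{\nu(x,y)}(x)\mathrel Ey$ for every $x$. If $T,T'\in Z$ and $\alpha(T)<\alpha(T')$ then $T$ is an element of $M_{\alpha(T')}$. It is therefore definable there, and $T=f_n(T')$ for some $n$.

So in a finite set $F$ we can take the member of $F\cap Z$ with the largest value of $\alpha$, or any member if $F\cap Z$ is empty. Lemma 4.1 gives a Borel learner. ∎

### 4.3 Thin quotients

We prove Theorem 1.4 with the aid of two classical results. By Burgess [3] a thin analytic quotient has at most $\aleph_1$ points. By Mycielski [11], if a binary relation is null for the square of a non-atomic Borel probability measure, then there is a non-empty perfect set of which no two distinct points are related.

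*A thin quotient has a universally measurable learner.* Well-order $X$ in type at most $\omega_1$. For each point choose a sequence of names for that point and all its predecessors. Let $f_n(x)$ be the $n$th name chosen for $\pi(x)$, and define $\nu$ as in Section 4.1. The list produced by Lemma 4.1 depends only on the classes of the entries of the sample.

Every Borel probability measure on $A$ is concentrated on countably many classes. Otherwise there is a compact set of positive measure on which all classes are null. By Fubini's theorem $E$ is null on its square, and Mycielski's theorem contradicts thinness.

Apply this to the marginals of a probability measure on $A^d$. Almost all of $A^d$ is covered by countably many products of classes. These are analytic sets, and the list is constant on each. So the learner is universally measurable.

If $X$ is countable then every class is both analytic and coanalytic, hence Borel, and so is the learner. ∎

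*A quotient that is not thin has no universally measurable learner.* Let $K\subseteq A$ be a copy of the Cantor set on which $\pi$ is injective, with its coin-tossing measure. Let $G$ be universally measurable, let $b(S)$ be the length of its list, and define $c$ as in case (a) of Proposition 2.2. For some $n$ the set $D=\{x\in K^m:c(x)=n\}$ has positive measure.

Fix $N>mn$. By Lebesgue's density theorem there is a product of non-empty clopen sets in which $D$ has relative measure greater than $1-N^{-m}$. Pick $N$ independent random points in each factor. With positive probability they are all distinct and the box they span is contained in $D$. Such a box is all that the proof of Proposition 2.2 needs. ∎

Under $\mathbf\Sigma^1_2$-determinacy the arbitrary choices can be avoided. Montalbán [10] showed, under that assumption, that for a thin analytic $E$ there is an oracle $z$ such that $x\oplus z$ computes a member of the class of $y$ whenever $\omega_1^{x\oplus z}\ge\omega_1^{y\oplus z}$. Here $\omega_1^w$ is the least ordinal not computable from $w$. Let $f_n(x)$ be the output of the $n$th program with oracle $x\oplus z$ if that is a name, and $x$ otherwise. Lemma 4.1, with $\nu$ as in Section 4.1, then gives every thin analytic quotient a $\sigma(\mathbf\Sigma^1_1)$-measurable learner.

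## 5. Beyond $\aleph_1$

One may wonder whether measurability at least keeps learners from getting past $\aleph_1$. To see that it need not, we move to the theory $\mathsf{ZF}+\mathsf{DC}+\mathsf{AD}_{\mathbb R}$. We use the following consequences, for which see [7].

- Every set of reals is measurable and has the Baire property.
- The club filter on $\omega_1$ is a countably complete normal ultrafilter.
- For each $k$ the reals map onto $\mathcal P(\omega_k)$. In particular $\omega_k$ has a coding.
- Every relation on the reals can be uniformized.

By the last two we can choose names, or subsets of $\omega_k\times\omega_k$, as long as the choices are indexed by reals.

An *$(m+1)\to m$ scheme* for a coding assigns a finite set $\eta(F)\subseteq X$ to each set $F$ of at most $m$ names, in such a way that every set $F$ of names for $m+1$ distinct points, one name for each, has a member $x$ with $\pi(x)\in\eta(F\setminus\{x\})$.

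**Theorem 5.1** ($\mathsf{ZF}+\mathsf{DC}+\mathsf{AD}_{\mathbb R}$)**.** *Every coding of $\omega_k$ has a $(k+2)\to(k+1)$ scheme and a learner. For $k\le3$ it has no $(k+1)\to k$ scheme.*

*The scheme exists.* We follow the construction in [2], but let the choices depend on names. For $i\le k$ and $s\in A^i$ we define a partial injection $h_s$ from $\omega_k$ to $\omega_{k-i}$, starting with the identity for $i=0$. Given $h_s$ and a name $x$ put
$$D_{s^\frown x}=\{\gamma\in\operatorname{dom}h_s:h_s(\gamma)\le h_s(\pi(x))\},$$
and let this set be empty if $\pi(x)\notin\operatorname{dom}h_s$. If $i<k$ choose an injection $h_{s^\frown x}$ of it into $\omega_{k-i-1}$. If $i=k$ the set is finite.

Given a non-empty finite set $F$ of names, successively pick $x_0,\dots,x_k\in F$ such that $x_i$ maximizes $h_{\langle x_j:j<i\rangle}\circ\pi$ on $F$. Then $\pi[F]\subseteq D_{\langle x_0,\dots,x_k\rangle}$. So $\eta(F)=\bigcup\{D_s:s\in F^{k+1}\}$ defines a scheme. As in Lemma 4.1, the same formula defines a learner with expected error at most $(k+1)/(d+1)$. ∎

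The lower bound needs a different argument from the usual one, because we cannot select one name for each ordinal.

*There is no $4\to3$ scheme for $\omega_3$.* Suppose $\eta$ is one. Fix a name $a_n$ for each $n\in\omega$. For countably infinite $\alpha$ the surjections are comeager in the Polish space $\alpha^\omega$. A surjection $e:\omega\to\alpha$ yields the real $\{\langle i,j\rangle:e(i)\le e(j)\}$, which determines $\alpha$. So we can choose names $x_e$ for $\alpha$, for all $\alpha$ and $e$ at once.

For a name $z$ let $K(z)$ be the set of those $\gamma$ for which
$$\Bigl\{e\in\alpha^\omega:e\text{ is onto and }\gamma\in\bigcup_n\eta\{a_n,x_e,z\}\Bigr\}$$
is non-meager for club many $\alpha$.

Let $\gamma\in K(z)$. For each such $\alpha$ the Baire property gives a least triple $\langle n,i,s\rangle\in\omega\times\omega\times\alpha^{<\omega}$ such that $\gamma$ is the $i$th element of $\eta\{a_n,x_e,z\}$ for comeager many $e$ that extend $s$. By normality and countable completeness one triple works for club many $\alpha$. Distinct ordinals $\gamma$ cannot share this triple, so $|K(z)|\le\aleph_1$.

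For $\beta<\omega_2$ let $H(\beta)=\bigcap\{K(y):\pi(y)=\beta\}$. This set has order type less than $\omega_2$. Using the increasing enumerations we see that $\bigcup_{\beta<\omega_2}H(\beta)$ has cardinality at most $\aleph_2$. Now choose, in this order:

1. an ordinal $\gamma\in[\omega_2,\omega_3)$ outside this union, and a name $z$ for it;
2. an ordinal $\beta\in[\omega_1,\omega_2)\setminus K(z)$, and a name $y$ for it with $\gamma\notin K(y)$;
3. a countably infinite $\alpha\notin\bigcup_n\eta\{a_n,y,z\}$, and a name $x=x_e$ for it such that $\beta\notin\bigcup_n\eta\{a_n,x,z\}$ and $\gamma\notin\bigcup_n\eta\{a_n,x,y\}$;
4. a natural number $n\notin\eta\{x,y,z\}$.

The second step is possible because $\gamma\notin H(\beta)$. The third is possible because, for club many $\alpha$, both sets of unsuitable $e$ are meager. No member of $\{a_n,x,y,z\}$ is recovered from the other three, a contradiction. ∎

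*The cases $k<3$.* Let $\eta'$ be an $(m+1)\to m$ scheme for some coding of $\omega_j$, and let $\pi$ be a coding of $\omega_{j+1}$. For $\pi$-names $x$ and $y$ with $\pi(y)<\pi(x)$ choose an injection $h_x:\pi(x)\to\omega_j$ and a name $t(x,y)$ for $h_x(\pi(y))$. If $F$ consists of names for distinct points and $x$ names the largest, put
$$\eta(F)=h_x^{-1}\bigl[\eta'\{t(x,y):y\in F\setminus\{x\}\}\bigr].$$
This defines an $(m+2)\to(m+1)$ scheme for $\pi$. So a $(k+1)\to k$ scheme for $\omega_k$ with $k<3$ would lead to a $4\to3$ scheme for $\omega_3$. ∎

I do not know whether the size $k+1$ is optimal for $k\ge4$, nor whether in this theory the finite subsets of $\aleph_\omega$ can be learned from names.
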